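# HOW MANY JORDAN BLOCKS CAN A SPARSE INEXACT CONSTRAINT PRECONDITIONER RETAIN?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a symmetric saddle point matrix with $m$ constraints, zero (2,2) block, and (1,1) block scaled so that $0<A<I$. Exact constraint preconditioning produces $m$ Jordan blocks at the unit eigenvalue. We ask how many survive when the Schur complement is replaced by $LL^\top$, where $L$ is an arbitrary sparse triangular matrix in an arbitrary ordering. Suppose that the Schur complement is the Laplacian on a large grid in dimension $d=2,3$, and that $L$ has at most $w$ nonzeros per row and column, with $w\ge 2d$ fixed. If the preconditioned matrix must have spectral radius at most $\Lambda\in[6,\infty]$, we prove that the least number of lost blocks is of exact order $m/\min\{m^{1/d},\log\Lambda\}$. In particular, an explicit factor with entries $0,\pm1$ retains all but $O(m^{1-1/d})$ blocks, and any equally sparse factor that does so creates exponentially large eigenvalues. The lower bound also holds for uniformly elliptic variable coefficients, and depends polynomially on $w$.

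**Key words.** saddle point matrices, constraint preconditioning, Jordan blocks, incomplete Cholesky factorization, treewidth, lower bounds.

**AMS subject classifications.** 65F08, 65F10, 65F50

**1. Introduction.** Mixed discretizations and equality constrained optimization problems lead to linear systems with coefficient matrix

$$\mathcal A=\begin{bmatrix}A&B^\top\\ B&0\end{bmatrix},\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{m\times n};\tag{1.1}$$

see [5] for a survey. We take $B$ of full row rank, and $A$ symmetric and scaled so that $0<A<I$. Applying the constraint preconditioner $\mathcal P_{\rm ex}$, in which $A$ is replaced by $I$, requires a solve with $H=BB^\top$ [10], [16]. In large problems $H$ is replaced by a positive definite matrix $H_{\rm inex}$, which gives

$$\mathcal P_{\rm inex}=\begin{bmatrix}I&0\\ B&I\end{bmatrix}\begin{bmatrix}I&0\\0&-H_{\rm inex}\end{bmatrix}\begin{bmatrix}I&B^\top\\0&I\end{bmatrix}=\begin{bmatrix}I&B^\top\\ B&E\end{bmatrix},\qquad E=H-H_{\rm inex}.\tag{1.2}$$

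Sesana and Simoncini [19] derived the Weyr form of $\mathcal A\mathcal P_{\rm ex}^{-1}$ and studied its perturbation by $E$. The sensitive part of the spectrum is the unit eigenvalue, which has $m$ Jordan blocks of size two. Their Theorem 3.3 shows that one block survives for each zero eigenvalue of $E$, so that only

$$r=\operatorname{rank}E$$

blocks are lost. They also counted the survivors numerically for a magnetostatic problem [19, Table 4.3]. Of 816 blocks, three incomplete Cholesky factorizations retained 93, 65 and 56. This raises the question of how much their theorem can deliver for a sparse factorization $H_{\rm inex}=LL^\top$, if the ordering, the pattern and the entries of $L$ are all chosen for the purpose.

The endpoint $r=0$ is classical. There $L$ is the exact Cholesky factor, whose fill is bounded below in [8], [9], [14], and whose largest column is governed by treewidth [7]. Those arguments exclude numerical cancellation, which is available once $r>0$. Work on approximate factors, from [15] to [12], [17], [18], controls the size of the error or the convergence of an iteration rather than the rank. Bellavia, De Simone, di Serafino and Morini [4] use a low-rank update to place $q$ vectors in the null space of $E$, with $q\ll m$ in practice; see [6] for low-rank corrections of incomplete factors. Our question is an analogue of matrix rigidity [20] in which the factor is required to be sparse. We know of no earlier lower bounds for it with $r>0$.

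We work mainly with the following model. Let $d\in\{2,3\}$, $V=\{1,\dots,N\}^d$ and $m=N^d$. Vectors in $\mathbb R^V$ are extended by zero to $\mathbb Z^d$. Each lattice edge $e$ that meets $V$ has a weight $a_e\in[\omega,1]$, with $\omega>0$ fixed, and $B$ is the weighted discrete divergence, so that

$$u^\top Hu=\sum_{e=\{x,y\}}a_e\,(u(x)-u(y))^2.\tag{1.3}$$

For unit weights $H$ is the five-point or seven-point Laplacian. A *factor* is a real nonsingular matrix $L$ that is lower triangular in some ordering of the unknowns. It is *$w$-sparse* if every row and every column has at most $w$ nonzeros.

The obvious way to retain blocks is to factor $H$ exactly on small subdomains. For fixed $w$ this loses a fixed fraction of them. We show that one can do much better, and we determine the price. For unit weights, fixed $w\ge2d$ and large $N$, the least $r$ compatible with spectral radius $\rho(\mathcal A\mathcal P_{\rm inex}^{-1})\le\Lambda$ has order

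$$\frac{m}{\min\{N,\log\Lambda\}},\qquad 6\le\Lambda\le\infty\tag{1.4}$$

(Theorem 5.4). Section 3 contains the construction. Section 4 gives a lower bound that needs no restriction on the spectrum and holds for every Stieltjes matrix $H$. Section 5 shows that a small rank forces many exponentially large eigenvalues. Section 6 proves the lower bound of order $m/\log\Lambda$ when only the average fill is bounded, assuming also that $\|E\|\le\Lambda$.

The letters $c,C$ denote positive constants that depend only on $d$ and $\omega$ and may change from line to line. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $M_{XY}$ for the submatrix with rows $X$ and columns $Y$. The eigenvalues of $H_{\rm inex}^{-1}H$ are $0<\sigma_1\le\dots\le\sigma_m$; exactly $r$ of them differ from one. Paths and components refer to the graph of $H$, and $\partial X$ is the set of vertices outside $X$ with a neighbor in $X$. An *initial segment* consists of the first few vertices in the ordering of $L$.

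Finally, if $X$ is a subset of a lattice cube $W$ of side $k$, then

$$|\partial X\cap W|\ge\frac{|X|\,|W\setminus X|}{2d\,k^{d+1}}.\tag{1.5}$$

To see this standard inequality, join each point of $X$ to each point of $W\setminus X$ by changing the coordinates one after another. Each edge is used at most $k^{d+1}$ times, and each vertex lies on at most $2d$ edges.

**2. Jordan blocks and outlying eigenvalues.** We first express the quantities of interest in terms of $H$ and $H_{\rm inex}=LL^\top$. Part (i) below is essentially [19, Theorem 3.3].

PROPOSITION 2.1. *Let $0<A<I$ and let $B$ have full row rank.*

(i) *The matrix $\mathcal A\mathcal P_{\rm inex}^{-1}$ has exactly $m-r$ Jordan blocks at the unit eigenvalue, all of size two.*

(ii) *If $\nu$ of the $\sigma_i$ are at least $t>1$, then $\mathcal A\mathcal P_{\rm inex}^{-1}$ has at least $\nu$ real eigenvalues larger than $t$, counted with multiplicity.*

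(iii) *$\rho(\mathcal A\mathcal P_{\rm inex}^{-1})\le3\max\{1,\sigma_m\}$.*

*Proof.* Write $\mathcal P=\mathcal P_{\rm inex}$. Since $\mathcal A-\mathcal P=\operatorname{diag}(A-I,-E)$, the eigenvectors of $\mathcal P^{-1}\mathcal A$ for the unit eigenvalue are $z_1=[0;y]$ with $Ey=0$, $y\neq 0$. The equation $(\mathcal A-\mathcal P)z_2=\mathcal Pz_1$ has the solutions $z_2=[(A-I)^{-1}B^\top y;\,y']$ with $Ey'=0$. A third vector in the chain would require $z_1^\top\mathcal Pz_2=0$, whereas $z_1^\top\mathcal Pz_2=y^\top B(A-I)^{-1}B^\top y<0$. This proves (i).

For $\lambda>1$, the nullity of $\mathcal A-\lambda\mathcal P$ equals that of its Schur complement

$$M(\lambda)=(\lambda-1)^2B(\lambda I-A)^{-1}B^\top-\lambda E<\lambda H_{\rm inex}-H.$$

Thus $M(t)$ has at least $\nu$ negative eigenvalues. Since $M(\lambda)/\lambda\to H_{\rm inex}>0$ as $\lambda\to\infty$, each of the $\nu$ lowest eigenvalues of $M(\lambda)$ vanishes somewhere in $(t,\infty)$. This proves (ii).

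With $\widetilde B=L^{-1}B$, the factorization (1.2) shows that $\mathcal A\mathcal P^{-1}$ is similar to

$$\begin{bmatrix}A&(I-A)\widetilde B^\top\\-\widetilde B(I-A)&\widetilde B(2I-A)\widetilde B^\top\end{bmatrix}.$$

As $\|\widetilde B\|^2=\sigma_m$, this matrix has norm at most $\max\{1,2\sigma_m\}+\sqrt{\sigma_m}$, which gives (iii). □

**3. Factors that retain many Jordan blocks.** For comparison, we record what the block Jacobi approximation achieves.

PROPOSITION 3.1. *Let $H$ be as in (1.3) and $w\ge2d$. There is a $w$-sparse factor with $r\le Cm\,w^{-1/(d-1)}$, $\sigma_m\le2$ and $\|E\|\le2d$.*

*Proof.* Cut $V$ along a lattice of cubes of side $b=\lfloor(w-1)^{1/(d-1)}\rfloor$, and let $H_{\rm inex}$ be the corresponding block diagonal part of $H$. With lexicographic ordering in each block, its Cholesky factor has bandwidth at most $b^{d-1}\le w-1$. At most $dm/b$ edges are cut, so $r\le2dm/b$, and the absolute row sums of $E$ are at most $2d$. Using $(u(x)-u(y))^2\le2u(x)^2+2u(y)^2$ on the cut edges gives $H\le2H_{\rm inex}$. □

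To improve on this, we factor several subdomains together. It is well known that a direct sum of discrete Laplacians is the square of a discrete Dirac operator; see, e.g., [11]. We shift the blocks of such an operator so that it becomes triangular. The resulting solves are unstable in the same way as marching methods [2].

For a matrix $\Phi$ of real Laurent polynomials in $z_1,\dots,z_d$, let $\Phi^*$ be its transpose with each $z_j$ replaced by $z_j^{-1}$. For $\alpha\in\mathbb Z^d$, put $\deg\alpha=\deg z^\alpha=\sum_j j\alpha_j$. Define matrices $\Phi_j$ of order $2^{j-1}$ by

$$\Phi_1=1-z_1,\qquad \Phi_j=\begin{bmatrix}(1-z_j)I&z_j\Phi_{j-1}^*\\ \Phi_{j-1}&(1-z_j)I\end{bmatrix}.\tag{3.1}$$

LEMMA 3.2. *The matrices (3.1) have the following properties.*

(i) *$\Phi_j\Phi_j^*=\sum_{i\le j}(2-z_i-z_i^{-1})\,I$.*

(ii) *Each row and each column contains $2j$ monomials, with coefficients $\pm1$ and exponents in $\{-1,0,1\}^d$.*

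(iii) *Every nonconstant monomial has degree in $[1,j]$, and the constant term is unit lower triangular.*

*Proof.* The case $j=1$ is clear, and we proceed by induction. Since $\Phi_{j-1}\Phi_{j-1}^*$ is a nonzero scalar multiple of $I$, it equals $\Phi_{j-1}^*\Phi_{j-1}$. This gives the diagonal blocks in (i). The (1,2) block is

$$\big((1-z_j)+z_j(1-z_j^{-1})\big)\Phi_{j-1}^*=0,$$

and the (2,1) block is its adjoint. Property (ii) is read off from (3.1). For (iii), the monomials of $\Phi_{j-1}$ have degrees in $[0,j-1]$, so those of $z_j\Phi_{j-1}^*$ have degrees in $[1,j]$. □

THEOREM 3.3. *Let $H$ be as in (1.3) with unit weights. For every integer $1\le p\le N/2$ there is a $2d$-sparse factor with unit diagonal and entries in $\{0,\pm1\}$ such that*

$$r\le6d\,p\,N^{d-1},\qquad\|E\|\le4d^2,\qquad\rho(\mathcal A\mathcal P_{\rm inex}^{-1})\le e^{CN/p}.$$

*Proof.* Let $\ell=\lfloor N/(2p)\rfloor$. Place $(2p)^d$ disjoint cubes of side $\ell$ in $V$, and divide them into groups of $2^{d-1}$. On the vertices outside these cubes let $L$ be the identity. Different groups are not coupled.

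Within a group, translate each cube to $W=\{1,\dots,\ell\}^d$ and label the vertices $(x,g)$, with $x\in W$ and $1\le g\le2^{d-1}$. Define

$$L_{(x,g),(y,g')}=\text{the coefficient of }z^{x-y}\text{ in }(\Phi_d)_{gg'}.$$

Order the group by increasing $\deg x$, then by increasing $g$, breaking ties arbitrarily. By Lemma 3.2, $L$ is unit lower triangular and $2d$-sparse, with entries $0,\pm1$.

If $x\in\{2,\dots,\ell-1\}^d$, no monomial is cut off in row $(x,g)$ of $L$. Hence $(LL^\top)_{(x,g),(x',g')}$ is the coefficient of $z^{x-x'}$ in $(\Phi_d\Phi_d^*)_{gg'}$. By Lemma 3.2(i), row $(x,g)$ of $LL^\top$ equals the same row of $H$. For $\ell\ge2$ it follows that

$$r\le N^d-(2p(\ell-2))^d\le dN^{d-1}\big(N-2p\ell+4p\big)\le6d\,p\,N^{d-1}.$$

For $\ell=1$ the asserted bound exceeds $m$.

Both $H$ and $LL^\top$ are positive definite with norm at most $4d^2$, so $\|E\|\le4d^2$. The pair $(\deg x,g)$ takes at most $24\ell$ values, and it increases strictly from the column to the row of each off-diagonal entry. Thus $(I-L)^{24\ell}=0$. Since $\|I-L\|\le2d-1$, we get $\|L^{-1}\|\le(2d)^{24\ell}$ and $\sigma_m\le4d(2d)^{48\ell}$. Proposition 2.1(iii) completes the proof. □

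EXAMPLE 3.4. Let $d=2$, $N=1000$ and $p=1$. The four quadrants are coupled in pairs by

$$\Phi_2=\begin{bmatrix}1-z_2&z_2-z_2z_1^{-1}\\1-z_1&1-z_2\end{bmatrix}.$$

The factor has at most four nonzeros per row, one more than the zero-fill incomplete Cholesky factor. It retains at least $996^2=992016$ of the $10^6$ Jordan blocks. However, $\det H_{\rm inex}=1$, while every pivot of $H$ in the lexicographic ordering is at least 2. Hence $\prod_i\sigma_i\ge2^m$ and $\sigma_m\ge2^{m/r}>2^{125}$.

The next two sections show that, for fixed $w$, neither the order of the rank nor the exponential growth can be improved.

**4. Lower bounds. Unrestricted spectrum.** In this section $H$ is any Stieltjes matrix, that is, a positive definite matrix with nonpositive off-diagonal entries. Let $V$ be its index set, $G$ its graph and $\delta$ the maximum degree. For $U\subset V$, the matrix $H_{UU}^{-1}$ is entrywise nonnegative, and its entries within a component of $U$ are positive.

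Let $L$ be $w$-sparse. Call two distinct vertices *linked* if their rows of $L$ have a nonzero in a common column, and call a set *unlinked* if it contains no linked pair. A vertex is linked to at most $w^2-w$ others. Hence any $t$ vertices contain an unlinked set of size at least $t/w^2$.

Let $Z$ be the index set of the nonzero rows of $E$. Each column of $E$ has at most $w^2+\delta$ nonzeros, and some $r$ columns span its range. Therefore

$$|Z|\le(w^2+\delta)\,r.\tag{4.1}$$

The following lemma says that fill missing from $L$ has to be cancelled by a positive semidefinite matrix.

LEMMA 4.1. *Let $K$ be an initial segment, $U\subset K\setminus Z$ and $F=K\setminus U$. Let $J\subset V\setminus(K\cup Z)$ be unlinked, and put*

$$S=(H_{\rm inex})_{FF}-H_{FU}H_{UU}^{-1}H_{UF},\qquad Y=H_{FJ}-H_{FU}H_{UU}^{-1}H_{UJ},\qquad R=Y^\top S^{-1}Y,$$

*with $R=0$ if $F$ is empty. Then $R$ is positive semidefinite, and*

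$$R_{ij}=-H_{iU}H_{UU}^{-1}H_{Uj}\le0\qquad(i,j\in J,\ i\ne j).$$

*Proof.* The matrices $H$ and $H_{\rm inex}$ agree in the rows and columns indexed by $U\cup J$. So $S$ is a Schur complement of $(H_{\rm inex})_{KK}$ and is positive definite. Since $K$ is an initial segment, block elimination gives

$$L_{JK}L_{JK}^\top=(H_{\rm inex})_{JK}\big((H_{\rm inex})_{KK}\big)^{-1}(H_{\rm inex})_{KJ}=H_{JU}H_{UU}^{-1}H_{UJ}+R.$$

The left-hand side is diagonal because $J$ is unlinked. □

We use the elimination characterization of treewidth (see [7]): $\operatorname{tw}(G)$ is the minimum, over all orderings, of the largest $|\partial X|$, where $X$ ranges over the components of the initial segments.

THEOREM 4.2. *For every Stieltjes matrix $H$ and every $w$-sparse factor,*

$$r\ge\frac{\operatorname{tw}(G)-w^2}{(w^2+1)(w^2+\delta)}.$$

*Proof.* Let $K$ be an initial segment and $X$ a component of $U=K\setminus Z$. Then $\partial X\setminus Z$ is disjoint from $K$. Choose an unlinked set $J\subset\partial X\setminus Z$ with $|J|\ge|\partial X\setminus Z|/w^2$, and apply Lemma 4.1.

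All vertices of $J$ are adjacent to the same component of $U$, so every off-diagonal entry of $R$ is strictly negative. By the Perron–Frobenius theorem the smallest eigenvalue of $R$ is simple. Hence

$$|J|-1\le\operatorname{rank}R\le|F|\le|Z|.$$

Thus $|\partial X\setminus Z|\le w^2(|Z|+1)$ for all such $X$, which shows that $\operatorname{tw}(G-Z)\le w^2(|Z|+1)$. Ordering $Z$ last gives $\operatorname{tw}(G)\le w^2(|Z|+1)+|Z|$. Now use (4.1). □

For graphs of bounded degree and treewidth proportional to $m$, such as expanders, a fixed fraction of the blocks is therefore lost when $w$ is fixed and $m$ is large. For grids we obtain the order attained in Theorem 3.3.

COROLLARY 4.3. *Let $H$ be as in (1.3), $w\ge2d$ and $N\ge Cw^2$. Then every $w$-sparse factor has $r\ge c\,w^{-4}N^{d-1}$.*

*Proof.* In any ordering, consider the first component of an initial segment with at least $m/(4d)$ vertices. It consists of one vertex and at most $2d$ smaller components, so it has at most $1+m/2\le3m/4$ vertices. By (1.5), $\operatorname{tw}(G)\ge cN^{d-1}$, and Theorem 4.2 applies. □

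**5. Lower bounds. Bounded spectrum.** We return to (1.3), with $L$ a $w$-sparse factor and $w\ge2d$. If $r$ is small, some large cube contains few points of $Z$. The cancellation in Lemma 4.1 must then be produced from outside the cube, by a large space of discrete harmonic functions. Half of any such space decays exponentially towards the center, and this forces large values of $\sigma_i$.

We need a quantitative form of positivity. If distinct vertices $i,j\notin U$ are joined by a path with $t\ge1$ interior vertices, all in $U$, then

$$H_{iU}H_{UU}^{-1}H_{Uj}\ge\Big(\frac{\omega}{2d}\Big)^{t+1}.\tag{5.1}$$

Indeed, all terms of $H_{UU}^{-1}=\frac1{2d}\sum_{s\ge0}(I-\frac1{2d}H_{UU})^s$ are entrywise nonnegative, and the given path alone contributes this much.

The first lemma finds many cancellations at a single stage of the elimination.

LEMMA 5.1. *Let $k=w^2$, let $p\ge4$ be an integer, and let $Q\subset V$ be a cube of side $(p+1)k$ with $|Z\cap Q|\le2^{-9}p^{d-1}$. Put $q=\lceil2^{-10}p^{d-1}/w^2\rceil$. There are an initial segment $K$ and an unlinked set $J\subset Q\setminus(K\cup Z)$ consisting of $q$ disjoint pairs, each joined by a path with at most $(2k)^d$ vertices whose interior is nonempty and lies in $(K\cap Q)\setminus Z$.*

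*Proof.* Cover $Q$ by $p^d$ cubes of side $2k$, called windows, with offsets $kt$ for $t\in\{0,\dots,p-1\}^d$. Two windows are neighbors if their indices $t$ are adjacent. Call a window $W$ *active* for $K$ if some coordinate takes at least $k$ values on some component of $K\cap W$.

As $K$ grows, active windows stay active, and each new vertex activates at most $2^d$ windows. Take the first $K$ for which at least $p^d/2$ windows are active. Then at most $3p^d/4$ are active. By (1.5), applied to the indices of the inactive windows, at least $2^{-5}p^{d-1}$ active windows have an inactive neighbor. Keeping one parity class of $t$ leaves at least $2^{-8}p^{d-1}$ disjoint ones, and at least $2^{-9}p^{d-1}$ of these avoid $Z$.

Let $W$ be one of them, with its inactive neighbor $W'$ shifted along the first axis, say. Let $X$ be a component that makes $W$ active. We claim that

$$|\partial X\cap W|\ge k.$$

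Every line of $W$ parallel to the first axis has $k$ consecutive points in $W'$, so it is not contained in $K$. Each such line that meets $X$ therefore meets $\partial X$. If at least $k$ lines meet $X$, the claim follows. Otherwise it is the first coordinate that takes at least $k$ values on $X$. Each of the corresponding cross-sections of $W$ meets $X$ without being contained in it, so it meets $\partial X$. This proves the claim.

The set $\partial X\cap W$ is disjoint from $K$. It has at least $w^2$ elements, so it contains an unlinked pair, which is joined through $X$. Choose one such pair in each window. A pair is linked to at most $2(w^2-w)$ other pairs, so a greedy selection keeps at least a fraction $1/(2w^2)$ of them. □

For a cube $Q$, let $\mathcal D_Q(u)$ be the part of the sum (1.3) over the edges that meet $Q$. The next proof combines two known ideas: the use of Caccioppoli and Poincaré inequalities on nested shells [1], [3], and the comparison of Gram determinants from the theory of harmonic functions of polynomial growth [13]. We need a discrete version that permits an arbitrary set of Dirichlet vertices.

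LEMMA 5.2. *Let $Q\subset Q'\subset V$ be concentric cubes of sides $\ell$ and $3\ell$. Let $\mathcal U\subset\mathbb R^V$ be a subspace of dimension $\nu$, $1\le\nu\le\ell^{d-1}$, such that $u(x)(Hu)(x)=0$ for all $u\in\mathcal U$ and $x\in Q'$. Then, on a subspace of $\mathcal U$ of dimension at least $\nu/2$,*

$$\mathcal D_Q(u)\le2\exp\big(-c\,\nu^{1/(d-1)}\big)\,u^\top Hu.$$

*Proof.* Put

$$b_0=\big\lceil\sqrt{8d/\omega}\,\big\rceil,\qquad b=\big\lceil C_1\ell\,\nu^{-1/(d-1)}\big\rceil,\qquad h=b_0b,\qquad T=\lfloor\ell/h\rfloor,$$

where the constant $C_1\ge1$ is chosen below. Since $\nu\le\ell^{d-1}$, we have $T\ge c\nu^{1/(d-1)}-1$. It suffices to prove the assertion with the factor $2^{-T/2}$, and we may assume $T\ge1$.

For $0\le t\le T$, let $Q_t\subset Q'$ be $Q$ enlarged by $th$ on every side, and write $\mathcal D_t=\mathcal D_{Q_t}$. Fix $t<T$ and let $\Omega=Q_{t+1}\setminus Q_t$. Let $\eta$ be the function of the maximum-norm distance from $Q_t$ that equals 1 up to distance 1, equals 0 from distance $h$ on, and is linear in between. We have the identity

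$$(\eta u)^\top H(\eta u)=\sum_x\eta(x)^2u(x)(Hu)(x)+\sum_{e=\{x,y\}}a_e\,u(x)u(y)\,(\eta(x)-\eta(y))^2.$$

For $u\in\mathcal U$ the first sum vanishes, so

$$\mathcal D_t(u)\le\frac{4d}{h^2}\sum_{x\in\Omega}u(x)^2.$$

Partition $\Omega$ into boxes with sides between $b$ and $2b$. There are at most $2dh(3\ell)^{d-1}/b^d$ of them, which is at most $\nu/4$ if $C_1$ is large enough. The graph Laplacian of such a box has no nonzero eigenvalue below $b^{-2}$. If $u$ has mean zero on every box, it follows that $\sum_\Omega u^2\le b^2\omega^{-1}\mathcal D_{t+1}(u)$. Thus

$$\mathcal D_t\le\tfrac12\mathcal D_{t+1}\quad\text{on a subspace of }\mathcal U\text{ of codimension at most }\nu/4,\tag{5.2}$$

while $\mathcal D_t\le\mathcal D_{t+1}$ everywhere.

Diagonalize $\mathcal D_0$ on $\mathcal U$ with respect to the form $u^\top Hu$. Let $\mathcal U_0$ be the span of the eigenvectors with eigenvalue larger than $2^{-T/2}$, and suppose that $\nu_0=\dim\mathcal U_0>\nu/2$. All the forms $\mathcal D_t$ are positive definite on $\mathcal U_0$. Take their determinants in an $H$-orthonormal basis of $\mathcal U_0$. By (5.2),

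$$\det\mathcal D_t\le2^{-(\nu_0-\nu/4)}\det\mathcal D_{t+1}\le2^{-\nu_0/2}\det\mathcal D_{t+1}.$$

Since $\det\mathcal D_T\le1$, we get $\det\mathcal D_0\le2^{-T\nu_0/2}$, contrary to the definition of $\mathcal U_0$. Hence $\nu_0\le\nu/2$, and the remaining eigenvectors span the required subspace. □

THEOREM 5.3. *Let $H$ be as in (1.3), $w\ge2d$ and $N\ge Cw^2$. Let $L$ be a $w$-sparse factor, and suppose that*

$$\mu:=\frac{m}{r\,w^{2d+6}}\ge Cw^{2d}.$$

*Then $\mathcal A\mathcal P_{\rm inex}^{-1}$ has at least $c\mu^{d-1}$ real eigenvalues larger than $e^{c\mu}$, counted with multiplicity.*

*Proof.* By Corollary 4.3, $r\ge1$ and $m/r\le Cw^4N$. Put $p=\lfloor c_0w^2\mu\rfloor$ and $\ell=(p+1)w^2$, with a small constant $c_0>0$. The constant in the hypothesis on $\mu$ is chosen after $c_0$, and in particular ensures $p\ge4$. For $c_0$ small we have $3\ell\le6pw^2\le N$.

The grid contains at least $m/(6\ell)^d$ disjoint cubes of side $3\ell$, and $|Z|\le2w^2r$ by (4.1). For $c_0$ small, one of these cubes, $Q'$, therefore satisfies

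$$|Z\cap Q'|\le2\cdot12^d\,w^{2d+2}p^d\,\frac rm\le2\cdot12^dc_0\,\frac{p^{d-1}}{w^2}\le2^{-14}\,\frac{p^{d-1}}{w^2}.\tag{5.3}$$

Let $Q$ be the concentric cube of side $\ell$, and take $K$, $J$, $q$ from Lemma 5.1. Apply Lemma 4.1 with $U=(K\cap Q')\setminus Z$.

We first show that $R$ has many eigenvalues that are not small. Put $\tau=(\omega/(2d))^{(2w^2)^d}$. By (5.1), $R_{ij}\le-\tau$ for each of the $q$ pairs $\{i,j\}$. As $R$ is positive semidefinite, one member of each pair has diagonal entry at least $\tau$. The principal submatrix on these $q$ members can be written as

$$D^{1/2}(I-M)D^{1/2},$$

where $D\ge\tau I$ is diagonal and $M$ is entrywise nonnegative with zero diagonal. The largest eigenvalue of $M$ is at most one, so $\|M\|\le1$ by the Perron–Frobenius theorem. The eigenvalues of $I-M$ thus lie in $[0,2]$ and have mean one, so at least $q/3$ of them are at least $1/2$. By the minimax principle, $R$ has at least $q/3$ eigenvalues that are at least $\tau/2$.

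The matrix $S^{-1/2}YY^\top S^{-1/2}$ has the same nonzero eigenvalues as $R$. Hence $\|Y^\top f\|^2\ge\frac\tau2f^\top Sf$ on a subspace of $\mathbb R^F$ of dimension at least $q/3$. Extend each such $f$ to $u\in\mathbb R^V$ by

$$u_F=f,\qquad u_U=-H_{UU}^{-1}H_{UF}f,\qquad u=0\ \text{ outside }K.$$

Then $(Hu)_U=0$, $(Hu)_J=Y^\top f$ and $u^\top H_{\rm inex}u=f^\top Sf$. Since $J\subset Q$, the Cauchy–Schwarz inequality gives

$$\frac\tau2\,u^\top H_{\rm inex}u\le\|(Hu)_J\|^2\le4d\,\mathcal D_Q(u).\tag{5.4}$$

Now impose $u=0$ on $Z\cap Q'$. By (5.3) these are at most $q/16$ conditions, so they hold on a subspace $\mathcal U$ of dimension $\nu=\lceil q/4\rceil\le\ell^{d-1}$. Its elements vanish on $Q'\setminus U$ and satisfy $Hu=0$ on $U$, so Lemma 5.2 applies. Moreover, $\nu^{1/(d-1)}\ge cp/w^2\ge c'\mu$ for a constant $c'>0$. With (5.4) we obtain

$$u^\top Hu\ge\frac{\tau}{16d}\,e^{c\mu}\,u^\top H_{\rm inex}u$$

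on a subspace of dimension at least $\nu/2\ge c\mu^{d-1}$.

Since $\log(16d/\tau)=O(w^{2d})$, the hypothesis on $\mu$ makes the coefficient at least $e^{c\mu/2}$. So at least $c\mu^{d-1}$ of the $\sigma_i$ are at least $e^{c\mu/2}$, and Proposition 2.1(ii) completes the proof. □

We can now state the main result. Let $r_{\min}(w,\Lambda)$ be the least number of lost Jordan blocks over all $w$-sparse factors with $\rho(\mathcal A\mathcal P_{\rm inex}^{-1})\le\Lambda$.

THEOREM 5.4. *Let $0<A<I$, let $H$ be as in (1.3), and let $w\ge2d$, $N\ge Cw^2$ and $6\le\Lambda\le\infty$. Then*

$$\frac{c}{w^{4d+6}}\cdot\frac{m}{\min\{N,\log\Lambda\}}\ \le\ r_{\min}(w,\Lambda)\ \le\ \frac{Cm}{w^{1/(d-1)}}.$$

*For unit weights we also have*

$$r_{\min}(w,\Lambda)\le\frac{Cm}{\min\{N,\log\Lambda\}}.$$

*Proof.* Corollary 4.3 gives $r\ge cw^{-4}m/N$. By Theorem 5.3, either $\mu<Cw^{2d}$ or $c\mu\le\log\Lambda$. In both cases $r\ge cw^{-4d-6}m/\log\Lambda$. This proves the lower bound.

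The first upper bound follows from Propositions 3.1 and 2.1(iii). For the second, let $C_2$ be the constant in the exponent in Theorem 3.3. If $\log\Lambda\ge4C_2$, apply that theorem with $p=\max\{1,\lceil C_2N/\log\Lambda\rceil\}\le N/2$. Otherwise the factor of Proposition 3.1, for which $r\le m$, suffices. □

For fixed $w$ and unit weights this is (1.4). For fixed finite $\Lambda$, it shows that the least fraction of lost blocks lies between two negative powers of $w$.

**6. The case of bounded average fill.** A factor computed with a drop tolerance may have a few long rows or columns, and then (4.1) is not available. The bound of order $m/\log\Lambda$ still holds, by a comparison with the exact Cholesky factor $L_0$ of $H$ in the same ordering. Log-determinant divergences have been used to design approximate factors [6], [17]. Here we use the symmetric divergence

$$\Delta=\sum_{i=1}^m\log\frac{(1+\sigma_i)^2}{4\sigma_i}\le\sum_{i=1}^m|\log\sigma_i|.$$

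LEMMA 6.1. *If a submatrix $L_{J'J}$ is zero, then $\|(L_0)_{J'J}\|_F^2\le12\|H\|\Delta$.*

*Proof.* We may assume that $L$ has positive diagonal. Let $L_1$ be the Cholesky factor of $(H+H_{\rm inex})/2$, and put $M_0=L_1^{-1}L_0$ and $M=L_1^{-1}L$. These matrices are triangular with positive diagonal, and $\|M_0\|_F^2+\|M\|_F^2=2m$. From $t\ge1+\log t$ we get

$$\|M_0-I\|_F^2+\|M-I\|_F^2=4m-2\operatorname{tr}(M_0+M)\le-2\log\det(M_0M)=\Delta.$$

Hence $\|M_0-M\|_F^2\le2\Delta$, and at most $4\Delta$ singular values of $M_0$ are below $1/2$. So $M_0^{-1}$ is the sum of a matrix of norm at most 2 and a matrix of rank at most $4\Delta$.

Now $L_0-L=L_0M_0^{-1}(M_0-M)$. Therefore $(L_0)_{J'J}$ is within squared Frobenius distance $8\|H\|\Delta$ of a matrix of rank at most $4\Delta$. Each of its squared singular values is at most $\|H\|$, and the Eckart–Young theorem gives the result. □

THEOREM 6.2. *Let $0<A<I$ and let $H$ be as in (1.3). For each $s\ge2d$ there are $c_s>0$ and $N_s$, depending only on $s,d,\omega$, with the following property. If $N\ge N_s$, the factor $L$ has at most $sm$ nonzeros, and $\Lambda\ge36$ bounds both $\rho(\mathcal A\mathcal P_{\rm inex}^{-1})$ and $\|E\|$, then*

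$$r\ge c_s\,\frac{m}{\log\Lambda}.$$

*For unit weights and $36\le\Lambda\le e^N$, this order is attained.*

*Proof.* Let $W\subset V$ be a cube of side $k\ge2$. As $K$ runs through the initial segments, let $X$ be the first component of $K\cap W$ with at least $k^d/(4d)$ vertices. As in Corollary 4.3, the set $J_W=\partial X\cap W$ has at least $c_1k^{d-1}$ elements, for a constant $c_1>0$. All of them come after $X$. If $i,j\in J_W$, with $i$ after $j$, and $U$ is the set of all vertices before $j$, then (5.1) gives

$$(L_0)_{ij}(L_0)_{jj}=H_{ij}-H_{iU}H_{UU}^{-1}H_{Uj}\le-\Big(\frac\omega{2d}\Big)^{k^d},\qquad(L_0)_{jj}\le\sqrt{2d}.\tag{6.1}$$

Call $W$ *complete* if $L_{ij}\ne0$ for all these pairs.

For each $k=2,4,\dots,2^t\le N$, choose at least $m/(2k)^d$ disjoint cubes of side $k$. If at least half of them are complete, then $L$ has at least $cm/k$ columns with at least $c_1k^{d-1}/2$ nonzeros. These thresholds grow geometrically, so the ones reached by a given column sum to at most twice its number of nonzeros. If all $t$ scales were of this kind, $L$ would have at least $ctm$ nonzeros.

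Fix $t>s/c$ and $N_s=2^t$. At some scale $k\le2^t$ there are then $b\ge m/(2(2k)^d)$ incomplete cubes. In each, choose a pair $(i_W,j_W)$ satisfying (6.1) with $L_{i_Wj_W}=0$. Join two cubes $W,W'$ if $L_{i_Wj_{W'}}\ne0$ or $L_{i_{W'}j_W}\ne0$. This graph has at most $sm$ edges, so by Turán's theorem it has an independent set of size at least $b^2/(b+2sm)$. The corresponding rows $i_W$ and columns $j_W$ form a zero submatrix of $L$. By (6.1) and Lemma 6.1,

$$\Delta\ge c_s'\,m\tag{6.2}$$

for some $c_s'>0$ depending only on $s,d,\omega$. In particular $r\ge1$.

On the other hand, $\sigma_m\le\Lambda$ by Proposition 2.1(ii). Comparison with the explicit spectrum for unit weights shows that the $j$th smallest eigenvalue of $H$ is at least $c(j/m)^{2/d}$. As $\|H_{\rm inex}\|\le2\Lambda$, we get $\sigma_j\ge c(j/m)^{2/d}/\Lambda$. Only $r$ of the $\sigma_j$ differ from one, and $\sum_{j\le r}\log(m/j)\le r\log(em/r)$. Hence

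$$\Delta\le Cr\big(\log\Lambda+\log(m/r)\big).$$

With $x=m/r$, (6.2) yields $c_s'x\le C(\log\Lambda+\log x)$. Thus $x$ is at most a multiple of $\log\Lambda$, with a constant depending only on $s,d,\omega$.

For the last assertion, take the factors in the proof of Theorem 5.4 with $w=2d$. They satisfy $\|E\|\le4d^2\le36$. □

**7. Conclusions.** For the grid Laplacian and a fixed number $w\ge2d$ of nonzeros per row and column, we have determined up to constants how many Jordan blocks must be lost in the setting of [19, Theorem 3.3]. All but $O(m^{1-1/d})$ blocks can be retained, and this order is optimal. Retaining all but a small fraction $\varepsilon$ forces eigenvalues that are exponentially large in $1/\varepsilon$. A count of retained blocks close to $m$ is therefore a sign of instability for such factors.

The constants in our lower bounds are too small to predict counts at the size tested in [19], and we count exact rather than numerical null vectors of $E$. The exponents of $w$ in Theorem 5.4 do not match. The construction of Theorem 3.3 uses identical subdomains, and we do not know whether $r=o(m)$ is possible for generic weights and fixed $w$. Our bounds concern triangular factorizations and do not cover multigrid approximations of $H$.
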